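# Entanglement Separates the Strong Converse Exponents of Information Bottleneck Source Coding and Source Coding with a Helper

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical code for source coding with a helper, the Wyner-Ahlswede-Körner (WAK) problem, is also a code for information bottleneck (IB) source coding, and the two problems have the same strong converse exponent. We ask whether the exponents still agree when the terminals share entanglement, while all sources and messages remain classical. Entanglement leaves the IB strong converse exponent unchanged. For every finite source of full support, we show that it strictly lowers the WAK strong converse exponent, except at rates where the classical exponent equals one of three elementary lower bounds.

We then quantify the gain for the doubly symmetric binary source with correlation $\gamma\in(0,1)$. Let the helper's rate $B$ tend to zero and let the transmitter's rate be $\log 2-\theta B$, where $\gamma^2<\theta\le1$ is fixed. The classical exponent is of order $B$, whereas the entanglement-assisted exponent is asymptotic to $d(\theta\|\gamma^2)B/\log(1/B)$, with $d$ the binary divergence. The converse holds for entanglement of any finite dimension. For this source we also show that entanglement preserves the rate region and the exponential strong converse.

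## I. Introduction

We consider two coding problems for a memoryless pair $(X^n,Y^n)\sim P_{XY}^n$. In both, a helper sees $Y^n$ and sends a message of rate $B$ to a receiver. In the WAK problem [2], [3], a transmitter sees $X^n$ and sends a second message of rate $R$, and the receiver must recover $X^n$. In IB source coding there is no transmitter, and the receiver must output a distribution under which $X^n$ has normalized logarithmic loss at most $R$. Equivalently, it must output a list of at most $e^{nR}$ sequences that contains $X^n$ [5], [1, Lemma 1].

Wu and Joudeh [1] observed that WAK codes are a subset of IB codes. They also showed that the best success probability of the IB source decays with exponent

$$F_{\rm IB}(B,R)=\min_{Q_{XYU}:\,H_Q(X|U)\le R} D(Q_{XYU}\|P_{XY}Q_{U|Y})+|I_Q(Y;U)-B|^+ . \tag{1}$$

This is the exponent that Takeuchi and Watanabe [4] had found for the WAK problem, and the inclusion of codes explains why no WAK code can do better.

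### A. Entanglement and the Code-Level Connection

To turn a WAK code into an IB code, one fixes the helper's message and runs the decoder on every message that the transmitter might have sent. If the receiver holds part of an entangled state, different transmitter messages may call for incompatible measurements, and these runs cannot all be carried out.

The bound that the IB source places on WAK codes can therefore be read as a Bell inequality. We ask for which sources and rates entanglement violates it at the level of the exponent, and by how much.

### B. Contributions and Organization

Theorem 1 answers the first question for all sources of full support. Three elementary bounds remain valid with entanglement, and entanglement strictly improves on (1) whenever (1) exceeds all three. The IB source gains nothing in this exponent (Proposition 1), so the two problems separate.

Theorem 2 answers the second question for the doubly symmetric binary source (DSBS) at low helper rates, including the leading constant. The ratio of the classical exponent to the assisted one is unbounded. The main step is a dimension-free matrix inequality that yields a matching converse. It also shows that the assisted exponent of the DSBS is positive everywhere outside the classical rate region (Proposition 2).

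Section II defines the problems, Section III states the results, and Section IV collects the tools. Sections V to VIII prove the theorems, and Section IX concludes. The remaining proofs are in the appendices.

### C. Literature Review

An exponential strong converse for the WAK problem is given in [6], and the exact exponent in [4]. Entanglement is known to help in zero-error source-channel coding [7]. Quantum auxiliary systems for classical networks are studied in [8], helpers with quantum observations in [9], and bottlenecks with a quantum memory of fixed size in [10].

The closest earlier work is the analysis of the Khot-Vishnoi game by Buhrman, Regev, Scarpa and de Wolf [11], which builds on [12], [13]. We use their states, and compare the results in Section II-B.

Matrix-valued hypercontractivity on the cube appears in [14]. The mixed norms needed here belong to the completely bounded theory of Beigi and King [15], whose method of differentiating the norm we follow. Bardet and Rouzé [16] showed that log-Sobolev inequalities for such norms require an additive defect. Our converse controls this defect independently of the dimension, accurately enough to give the optimal constant.

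### D. Notation

Alphabets are finite, Hilbert spaces are finite dimensional, and logarithms are natural. Sequences are written $\mathbf x,\mathbf y,\mathbf u$, and $\mathcal T_n(\cdot)$ denotes a type class or conditional type class. The positive semidefinite order is $\preceq$. For a Hermitian $A$, $(A)_+$ and $(A)_-$ are its positive and negative parts. We abbreviate

$$\mathsf D(Q)=D(Q_{XYU}\|P_{XY}Q_{U|Y})=-\mathbb E_Q\log P_{XY}-H_Q(XY|U)-I_Q(Y;U). \tag{2}$$

For $|z|\le1$, let

$$\varphi(z)=\tfrac{1+z}{2}\log(1+z)+\tfrac{1-z}{2}\log(1-z)=\sum_{m\ge1}\frac{z^{2m}}{2m(2m-1)},$$

so that $\varphi'=\operatorname{artanh}$ on $(-1,1)$.

## II. Problem Setup

Fix $R,B\ge0$, and let $L=\lfloor e^{nB}\rfloor$ and $M=\lfloor e^{nR}\rfloor$. In an *assisted WAK code*, the three terminals share a state that is independent of the sources and has arbitrary finite dimension. The helper applies a measurement chosen by $Y^n$ and sends the outcome $l\in[L]$. The transmitter applies a measurement chosen by $X^n$ and sends the outcome $m\in[M]$. The receiver obtains $\hat X^n$ from a measurement chosen by $(l,m)$.

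With a *helper at both sides*, the transmitter's measurement may also depend on $l$. In an *assisted IB code*, the receiver applies a measurement chosen by $l$ and outputs a list of at most $M$ sequences.

### A. Strong Converse Exponents

Let $p^*_{\rm h}(n,R,B)$ be the supremum of $\mathbb P\{\hat X^n=X^n\}$ over assisted WAK codes, and define

$$F^*_{\rm h}(R,B)=\lim_{n\to\infty}-\tfrac1n\log p^*_{\rm h}(n,R,B).$$

Codes can be concatenated, so the limit exists and equals the infimum over $n$. Define $\tilde F^*_{\rm h}(R,B)$ for a helper at both sides, and $F^*_{\rm IB}(B,R)$ for the IB source, in the same way. A smaller exponent means a better code.

We use three known facts, for $R,B\ge 0$.

- **(F1)** The minimum in (1), taken over all finite $\mathcal U$, is attained [1, Appendix D].
- **(F2)** Every classical IB code succeeds with probability at most $e^{-nF_{\rm IB}(B,R)}$ [1, Section VIII]. That proof does not use the standing assumption $R\ge H(X|Y)$ of [1].
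- **(F3)** The classical WAK exponent equals $F_{\rm IB}(B,R)$ [4, Theorem 2].

By (F3) and time sharing, $F_{\rm IB}$ is convex. By (F1), it is positive exactly when $R<R_{\rm h}(B)$, where

$$R_{\rm h}(B)=\min\{H(X|U): I(Y;U)\le B,\ X\to Y\to U\}.$$

### B. Differences from Previous Studies

The game in [11] can be read as a WAK code for the DSBS, of blocklength $N$ a power of two. The helper prepares $N^{-1/2}\sum_i y_i|i\rangle$ at the receiver. The transmitter sends the coset of $\mathbf x$ modulo the Hadamard code, and the receiver measures in the basis formed by that coset. Repeating this code for large $N$ already gives a separation at the particular rates $B=\log2-R=(\log N)/N$.

That example should thus be credited to [11]. What is new here is a criterion covering every full-support source and every rate pair, together with the sharp low-rate exponent of the DSBS and its converse against all assisted codes.

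## III. Main Results and Discussions

### A. The IB Source

Let $p_{\rm c}(n,B,R)$ and $p^*_{\rm c}(n,B,R)$ be the best success probabilities of classical and assisted IB codes.

**Proposition 1.** *For every $P_{XY}$ we have $p_{\rm c}\le p_{\rm c}^*\le p_{\rm c}/(1-e^{-1})$, and hence $F^*_{\rm IB}=F_{\rm IB}$. Moreover, for every $\delta>0$ and all large $n$,*

$$p_{\rm c}(n,B+\delta,R)\ge p^*_{\rm c}(n,B,R)-e^{-n^2}.$$

*Proof.* See Appendix A-A. ∎

### B. Separation for Sources of Full Support

Define

$$F_0(R,B)=\max\big\{F_{\rm IB}(\log|\mathcal Y|,R),\ \ F_{\rm IB}(0,R+B),\ \ F_{\rm IB}(B,0)-R\big\}.$$

The three terms correspond to revealing $Y^n$ to the receiver, giving the helper's rate to the transmitter, and guessing the transmitter's message.

**Theorem 1.** *For every $P_{XY}$ and all $R,B\ge0$,*

$$F_0(R,B)\le\tilde F^*_{\rm h}(R,B)=F^*_{\rm h}(R,B)\le F_{\rm IB}(B,R).$$

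*If $P_{XY}(x,y)>0$ for all $(x,y)$, then*

$$F^*_{\rm h}(R,B)<F_{\rm IB}(B,R)\quad\Longleftrightarrow\quad F_0(R,B)<F_{\rm IB}(B,R).$$

*Proof.* The equality is part of Lemma 3, and the upper bound follows from (F3). For the rest, see Sections V and VI. ∎

The criterion holds just outside the entire nontrivial part of the classical boundary.

**Corollary 1.** *Let $P_{XY}$ have full support, and let $B>0$ satisfy $R_{\rm h}(B)>H(X|Y)$. Then there is $\epsilon>0$ such that $F^*_{\rm h}(R,B)<F^*_{\rm IB}(B,R)$ whenever $R_{\rm h}(B)-\epsilon<R<R_{\rm h}(B)$.*

*Proof.* See Appendix A-B. ∎

The idea behind Theorem 1 is as follows. When $F_0<F_{\rm IB}$, an optimizer of (1) leaves $X$ and $Y$ dependent given $U$. An $N$-dimensional state can use this dependence to shift $\log N$ nats from the transmitter to the helper, while the success probability drops by a factor that does not depend on $N$. Small shifts in this direction are thus almost free. Time sharing then shifts the rate back, with a gain that is linear in the amount shifted.

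### C. The Doubly Symmetric Binary Source

Let $X,Y$ be uniform on $\{\pm1\}$ with $\mathbb E[XY]=\gamma\in(0,1)$.

**Theorem 2.** *For this source, fix $\theta\in(\gamma^2,1]$ and let $R=\log2-\theta B$. As $B\downarrow0$,*

$$F^*_{\rm h}(R,B)=(1+o(1))\,d(\theta\|\gamma^2)\,\frac{B}{\log(1/B)} .$$

*Proof.* See Sections VII and VIII. ∎

For comparison, standard hypercontractivity gives, at the same rates (Appendix B),

$$F_{\rm IB}(B,R)=(1+o(1))\,\frac{(\sqrt\theta-\gamma)^2}{1-\gamma^2}\,B. \tag{3}$$

Although the ratio of the two exponents is unbounded, they vanish at the same rates.

**Proposition 2.** *For the DSBS and all $R,B\ge0$, we have $F^*_{\rm h}(R,B)>0$ if and only if $R<R_{\rm h}(B)$.*

*Proof.* See Appendix A-C. ∎

## IV. Preliminaries

### A. Rejection Sampling

The following form of remote state preparation is standard; see [17].

**Lemma 1.** *Let $\sigma$ be a state, $L\ge1$, and $0\preceq\rho_{\mathbf y}\preceq L\sigma$ with $\operatorname{Tr}\rho_{\mathbf y}\le1$. Using entanglement and one of $K$ messages, a helper who knows $\mathbf y$ can leave the receiver with a state that dominates $(1-e^{-K/L})\rho_{\mathbf y}$. If all these matrices are diagonal, shared randomness suffices.*

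*Proof.* Share $K$ canonical purifications of $\sigma$. On each, the helper applies the test $(\sigma^{-1/2}\rho_{\mathbf y}\sigma^{-1/2}/L)^{\mathsf T}$, with inverses taken on the support. Acceptance leaves the unnormalized state $\rho_{\mathbf y}/L$ at the receiver. The helper sends the first accepted index, or $1$ if there is none. The state of that copy dominates $\sum_{i=0}^{K-1}(1-1/L)^i\rho_{\mathbf y}/L\succeq(1-e^{-K/L})\rho_{\mathbf y}$. In the diagonal case, use shared samples from $\sigma$. ∎

### B. Reduction to States and Tests

For real $L,M\ge1$, an *$(n,L,M)$-strategy* consists of a state $\sigma$ and matrices $\rho_{\mathbf y},T_{\mathbf x}$ on a common space such that

$$0\preceq\rho_{\mathbf y}\preceq L\sigma,\qquad\operatorname{Tr}\rho_{\mathbf y}\le1,\qquad0\preceq T_{\mathbf x}\preceq I,\qquad\sum_{\mathbf x}T_{\mathbf x}\preceq MI .$$

Its *value* is $v=\sum_{\mathbf x,\mathbf y}P^n_{XY}(\mathbf x,\mathbf y)\operatorname{Tr}\rho_{\mathbf y}T_{\mathbf x}$.

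**Lemma 2.** *Let $L,M$ be integers.*

*(a) An assisted code with $L$ and $M$ messages, even with a helper at both sides, succeeds with probability at most twice the value of some $(n,L,M)$-strategy.*

*(b) An $(n,L,M)$-strategy of dimension $d$ and value $v$ yields an assisted WAK code that succeeds with probability at least $v/(3(4+\log d))$. Only the helper and the receiver need to be entangled.*

*Proof.* (a) Regard $l$ as part of the receiver's system. Let $\omega_{\mathbf x,\mathbf y,m}$ be the unnormalized state of this system when the transmitter sends $m$. The transmitter's measurement operators sum to the identity for each $l$, so $\rho_{\mathbf y}=\sum_m\omega_{\mathbf x,\mathbf y,m}$ does not depend on $\mathbf x$. Each of its $L$ diagonal blocks is dominated by the receiver's initial marginal $\xi$. Hence $\rho_{\mathbf y}\preceq L\sigma$ for $\sigma=(I_L/L)\otimes\xi$.

Let $D_{\mathbf x,m}$ be the decoding operator for $\mathbf x$ given $m$, and put $S_{\mathbf x}=\sum_mD_{\mathbf x,m}$. Then $\sum_{\mathbf x}S_{\mathbf x}=MI$, so $T_{\mathbf x}=\min\{S_{\mathbf x},1\}$ is admissible. If $\Pi$ is the spectral projector of $S_{\mathbf x}$ for $(1,\infty)$, then

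$$D_{\mathbf x,m}\preceq2\Pi D_{\mathbf x,m}\Pi+2\Pi^\perp D_{\mathbf x,m}\Pi^\perp\preceq2\Pi+2\Pi^\perp S_{\mathbf x}\Pi^\perp=2T_{\mathbf x}.$$

Thus $\sum_m\operatorname{Tr}\omega_{\mathbf x,\mathbf y,m}D_{\mathbf x,m}\le2\operatorname{Tr}\rho_{\mathbf y}T_{\mathbf x}$.

(b) We round with a matrix Chernoff bound, as done for channel coding in [18]. The helper uses Lemma 1 with $K=L$. The transmitter assigns sequences independently and uniformly to $M$ bins. Put $t=4+\log d$. If the tests in the announced bin sum to at most $tI$, the receiver uses the operators $T_{\mathbf x}/t$, completed to a measurement.

Fix $\mathbf x$, and let $S$ be the sum of the other tests in its bin. This is a sum of independent matrices between $0$ and $I$, with $\mathbb ES\preceq I$. Hence $\mathbb E\operatorname{Tr}e^S\le de^{e-1}$ [19, Lemmas 3.4 and 5.8], and $\mathbb P\{\|S\|>t-1\}\le e^{e-4}$. The average success probability is at least $(1-e^{-1})(1-e^{e-4})v/t\ge v/(3t)$, and some binning attains the average. ∎

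**Lemma 3.** *Both $F^*_{\rm h}(R,B)$ and $\tilde F^*_{\rm h}(R,B)$ equal the infimum of $-\frac1n\log v$ over all $n$ and all $(n,e^{nB},e^{nR})$-strategies. This function is convex, and it is nonincreasing and 1-Lipschitz in each rate.*

*Proof.* Lemma 2(a) shows that $\tilde F^*_{\rm h}$ is at least the infimum, and clearly $\tilde F^*_{\rm h}\le F^*_{\rm h}$.

Tensor products of strategies multiply $L$, $M$ and $v$. Dividing all $\rho_{\mathbf y}$ by $c\in[1,L]$ divides $L$ and $v$ by $c$, and the same holds for $T_{\mathbf x}$ and $M$. Take the $k$th tensor power of a fixed strategy and round its parameters down, losing a factor of at most $4$. Lemma 2(b) loses a further factor $O(k)$, so $F^*_{\rm h}$ is at most the infimum.

Monotonicity is clear, scaling gives the Lipschitz property, and time sharing gives convexity. ∎

## V. Achievability Proof of Theorem 1

Assume that $P_{XY}>0$ and that $F:=F_{\rm IB}(B,R)>F_0(R,B)$. We show that $F^*_{\rm h}(R,B)<F$.

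The definition of $F_0$ forces $B>0$ and $R>0$. Also, $X$ and $Y$ are dependent, since otherwise (F3) shows that $F_{\rm IB}$ does not depend on $B$. Let $Q$ attain the minimum in (1), fix $u_0$ with $Q_U(u_0)>0$, and write $Q_0=Q_{XY|U=u_0}$.

### A. Structure of the Optimizer

**Lemma 4.** *$Q_0$ has full support and is not a product distribution.*

*Proof.* Let $(-a,-b)$ be a subgradient of $F_{\rm IB}$ at the interior point $(B,R)$, so that

$$F_{\rm IB}(B',R')\ge F-a(B'-B)-b(R'-R)\qquad\text{for all }B',R'\ge0. \tag{4}$$

By (1), $0\le a\le1$ and $b\ge0$. If $a=0$, then (4) gives $F_{\rm IB}(\log|\mathcal Y|,R)\ge F$. If $b\ge1$, it gives $F_{\rm IB}(B,0)-R\ge F$. Both contradict $F>F_0$, so $a>0$ and $b<1$.

Let $\mathcal L(Q')=\mathsf D(Q')+aI_{Q'}(Y;U)+bH_{Q'}(X|U)$. Since $\mathsf D(Q')\ge F_{\rm IB}(I_{Q'}(Y;U),H_{Q'}(X|U))$, (4) gives $\mathcal L(Q')\ge F+aB+bR$ for every $Q'$. The optimality of $Q$ in (1) gives $\mathcal L(Q)\le F+aB+bR$. Hence $Q$ minimizes $\mathcal L$, which by (2) equals

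$$-\mathbb E\log P_{XY}-H(XY|U)+(1-a)H(Y|U)-(1-a)H(Y)+bH(X|U).$$

Suppose $Q_0(x,y)=0$, and replace $Q_0$ by $(1-\epsilon)Q_0+\epsilon\delta_{(x,y)}$. The change in $\mathcal L$ is at most $Q_U(u_0)\,\zeta\,\epsilon\log(1/\epsilon)+O(\epsilon)$, where

$$\zeta=-1+(1-a)\mathbf 1\{Q_0(y)=0\}+b\,\mathbf 1\{Q_0(x)=0\}.$$

If $Q_0(x)>0$, then $\zeta\le-a<0$, contradicting minimality. So every row with positive marginal is positive, and $Q_0(y)>0$ for all $y$. Any remaining zero has $\zeta\le b-1<0$, again a contradiction. Thus $Q_0$ has full support.

Stationarity in $Q_0$ now shows that $\log(Q_0(x,y)/P_{XY}(x,y))$ is a function of $x$ plus a function of $y$. Since $P_{XY}$ is not a product, neither is $Q_0$. ∎

### B. Coding Scheme

By Lemma 4, $q=\min_{x,y}Q(x,y,u_0)$ is positive, and some $(x_0,y_0)$ has

$$\eta=Q_0(x_0,y_0)-Q_0(x_0)Q_0(y_0)\ne0.$$

Let $f(x)=\mathbf 1\{x=x_0\}-Q_0(x_0)$ and $g(y)=2\cdot\mathbf 1\{y=y_0\}-1$. Under $Q_0$ we have $\mathbb Ef=0$, $\mathbb Ef^2\le1/4$ and $\mathbb E[fg]=2\eta$.

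Fix $N\ge2$ so large that $\delta=q\log N/(2N^2)$ is smaller than $H_Q(X|U)$. Take joint types converging to $Q$. In the construction at length $n$, the symbols $Q,Q_0,q,\eta,f$ refer to the type.

Let $k=\lfloor nq/(2N^2)\rfloor$. For $\mathbf u\in\mathcal T_n(Q_U)$, split the first $kN$ positions at which $\mathbf u$ equals $u_0$ into $k$ blocks of length $N$. Write $i(j,r)$ for the $r$th position of block $j$, and define

$$|\alpha_{\mathbf x,\mathbf u}\rangle=\bigotimes_{j=1}^k\frac1{\sqrt N}\sum_{r=1}^Nf(x_{i(j,r)})|r\rangle,\qquad|\beta_{\mathbf y,\mathbf u}\rangle=\bigotimes_{j=1}^k\frac1{\sqrt N}\sum_{r=1}^Ng(y_{i(j,r)})|r\rangle .$$

The first vector has norm at most one, and the second has norm one. On $\mathbb C^{\mathcal T_n(Q_U)}\otimes(\mathbb C^N)^{\otimes k}$, let $\sigma$ be maximally mixed and set

$$\rho_{\mathbf y}=\frac1{C_n}\sum_{\mathbf u:\,(\mathbf y,\mathbf u)\in\mathcal T_n(Q_{YU})}|\mathbf u\rangle\langle\mathbf u|\otimes|\beta_{\mathbf y,\mathbf u}\rangle\langle\beta_{\mathbf y,\mathbf u}|,$$

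$$T_{\mathbf x}=\sum_{\mathbf u:\,(\mathbf x,\mathbf u)\in\mathcal T_n(Q_{XU})}|\mathbf u\rangle\langle\mathbf u|\otimes|\alpha_{\mathbf x,\mathbf u}\rangle\langle\alpha_{\mathbf x,\mathbf u}| .$$

Here $C_n$ is the common size of $\mathcal T_n(Q_{U|Y}|\mathbf y)$ for $\mathbf y\in\mathcal T_n(Q_Y)$.

### C. Exponent Analysis

We have $\rho_{\mathbf y}\preceq L_n\sigma$ with

$$L_n=N^k|\mathcal T_n(Q_U)|/C_n=e^{n(I_Q(Y;U)+\delta)+o(n)}.$$

Fix $\mathbf u$, and draw $(\mathbf x,\mathbf y)$ uniformly from $\mathcal T_n(Q_{XY|U}|\mathbf u)$. The $kN$ selected pairs are sampled without replacement from a population in which every pair occurs at least $nq\ge2N\cdot kN$ times. Since $(1-\frac1{2N})^{kN}\ge2^{-k}$, their law $\pi$ satisfies

$$2^{-k}Q_0^{kN}\le\pi\le2^kQ_0^{kN}. \tag{5}$$

Under $Q_0^{kN}$, the mean of $|\alpha\rangle\langle\alpha|$ is $(\mathbb Ef^2/N)^kI$. The upper bound in (5) therefore gives $\sum_{\mathbf x}T_{\mathbf x}\preceq M_nI$ with

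$$M_n=N^{-k}|\mathcal T_n(Q_{X|U}|\mathbf u)|=e^{n(H_Q(X|U)-\delta)+o(n)},$$

which exceeds one for large $n$.

Under $Q_0^{kN}$, Jensen's inequality gives $\mathbb E\langle\alpha|\beta\rangle^2\ge(2\eta)^{2k}$. Keeping only triples of type $Q_{XYU}$ in the value, and using the lower bound in (5), we obtain

$$v\ge\frac{|\mathcal T_n(Q_{XYU})|}{C_n}\,e^{n\mathbb E_Q\log P_{XY}}(2\eta^2)^k=e^{-n(\mathsf D(Q)+c\delta/\log N)+o(n)},$$

where $c=\log(1/(2\eta^2))$ does not depend on $N$.

Let $n\to\infty$ and apply Lemma 3, including monotonicity and the Lipschitz property. As $H_Q(X|U)\le R$,

$$F^*_{\rm h}(R-\delta,B+\delta)\le\mathsf D(Q)+|I_Q(Y;U)-B|^++\frac{c\delta}{\log N}=F+\frac{c\delta}{\log N}.$$

With $t=\delta/(B+\delta)$ we have $(R,B)=(1-t)(R-\delta,B+\delta)+t(R+B,0)$. Convexity and (F3) give

$$F^*_{\rm h}(R,B)\le F+t\Big(\frac{cB}{\log N}-\big[F-F_{\rm IB}(0,R+B)\big]\Big).$$

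The term in square brackets is positive because $F>F_0$. Taking $N$ large proves $F^*_{\rm h}(R,B)<F$.

## VI. Converse Proof of Theorem 1

We show that $\tilde F^*_{\rm h}\ge F_0$ for any $P_{XY}$, which also gives the remaining implication of the theorem. By Lemma 2(a), it suffices to bound the value of a strategy with $L=\lfloor e^{nB}\rfloor$ and $M=\lfloor e^{nR}\rfloor$. Put $s(\mathbf x,\mathbf y)=\operatorname{Tr}\rho_{\mathbf y}T_{\mathbf x}\in[0,1]$.

First, $\sum_{\mathbf x}s(\mathbf x,\mathbf y)\le M$. Hence $v$ is at most the probability that $X^n$ is among the $M$ most likely sequences given $Y^n$. By (F2), $v\le e^{-nF_{\rm IB}(\log|\mathcal Y|,R)}$.

Second, $s(\mathbf x,\mathbf y)\le\min\{1,L\operatorname{Tr}\sigma T_{\mathbf x}\}$, and these bounds sum over $\mathbf x$ to at most $LM$. Hence $v$ is at most the mass of the $LM$ most likely sequences. By (F2), $v\le e^{-nF_{\rm IB}(0,R+B)}$.

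Third, $s(\mathbf x,\mathbf y)/M$ is a substochastic kernel from $\mathbf y$ to $\mathbf x$. It is dominated by $Lr(\mathbf x)$ for any pmf $r$ with $r(\mathbf x)\ge\operatorname{Tr}\sigma T_{\mathbf x}/M$. The diagonal case of Lemma 1, with the shared randomness fixed at its best value, gives a classical IB code with $L$ messages, lists of size one, and success probability at least $(1-e^{-1})v/M$. By (F2), $(1-e^{-1})v\le e^{-n(F_{\rm IB}(B,0)-R)}$.

## VII. Achievability Proof of Theorem 2

Let $N$ be the least integer $N\ge3$ with $(\log N)/N\le B$. As $B\downarrow0$,

$$\frac1N\sim\frac B{\log(1/B)},\qquad B-\frac{\log N}N=o\Big(\frac1N\Big). \tag{6}$$

Let $n=kN$, and associate with each block $z\in\{\pm1\}^N$ the projector $\Pi_z$ onto $N^{-1/2}\sum_rz_r|r\rangle$. Let $\rho_{\mathbf y}$ be the tensor product of the projectors of the $k$ blocks of $\mathbf y$. With $\sigma$ maximally mixed, we can take $L=N^k$.

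Put $\theta_N=\min\{1,\theta+\log2/\log N\}$ and $j=\lceil\theta_Nk\rceil$. The projectors of the blocks of $\mathbf x$ act on different factors and so commute. Let $T_{\mathbf x}$ be the projector onto the event that at least $j$ of them accept. Since $\Pi_z$ averages to $I/N$, the union bound gives

$$2^{-n}\sum_{\mathbf x}T_{\mathbf x}\preceq\binom kjN^{-j}I\preceq N^{-\theta k}I .$$

We can therefore take $M=2^nN^{-\theta k}$.

Under the source distribution the blocks accept independently, each with probability $\mathbb E(\frac1N\sum_rX_rY_r)^2\ge\gamma^2$. Hence

$$v\ge\mathbb P\{\mathrm{Bin}(k,\gamma^2)\ge j\}=e^{-kd(\theta_N\|\gamma^2)+o(k)}.$$

Letting $k\to\infty$ in Lemma 3 yields

$$F^*_{\rm h}\Big(\log2-\theta\frac{\log N}N,\ \frac{\log N}N\Big)\le\frac{d(\theta_N\|\gamma^2)}N .$$

The upper bound in Theorem 2 follows from (6), the Lipschitz property, and $\theta_N\to\theta$.

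## VIII. Converse Proof of Theorem 2

We prove an inequality for two matrices and integrate it along the noise semigroup.

### A. A Two-Point Inequality

For positive definite $A_1,A_2$, let $\bar A=(A_1+A_2)/2$. For $b\in(0,1)$ and $\Lambda>0$, define

$$J(A_1,A_2)=\tfrac12\operatorname{Tr}A_1\log A_1+\tfrac12\operatorname{Tr}A_2\log A_2-\operatorname{Tr}\bar A\log\bar A,$$

$$\mathcal E_b(A_1,A_2)=\tfrac14\operatorname{Tr}(A_1^b-A_2^b)(A_1^{1-b}-A_2^{1-b}),\qquad\kappa(b)=\frac{(1-b)(1-e^{-b\Lambda})}\Lambda .$$

Note that $\kappa(b)\le b$.

**Lemma 5.** *There is a positive measure $\nu$ on $[-1,1]$, of mass $\operatorname{Tr}\bar A$, such that $J(A_1,A_2)=\int\varphi\,d\nu$ and, for all $b,\lambda\in(0,1)$ and $\Lambda>0$,*

$$\mathcal E_b(A_1,A_2)\ge\kappa(b)\int\Big[z\operatorname{artanh}(\lambda z)-\frac{2e^{-\Lambda}}{1-\lambda}\Big]\nu(dz).$$

*Proof.* Let $V=(A_1-A_2)/2$ and $A(\lambda)=\bar A+\lambda V$. Note that $-\bar A\preceq V\preceq\bar A$.

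*Step 1: a classical representation.* This step is Frenkel's reduction for binary ensembles [20]. It uses his formula, valid for positive semidefinite $A$ and positive definite $C$:

$$\operatorname{Tr}A(\log A-\log C)=\operatorname{Tr}(A-C)+\int_{\mathbb R}\frac{\operatorname{Tr}((1-t)A+tC)_-}{|t|(t-1)^2}\,dt. \tag{7}$$

The function $s\mapsto\operatorname{Tr}(V-s\bar A)_+$ is convex. It vanishes for $s\ge1$ and equals $\operatorname{Tr}V-s\operatorname{Tr}\bar A$ for $s\le-1$. It is therefore $\int(z-s)_+\nu(dz)$ for a measure $\nu$ on $[-1,1]$ with mass $\operatorname{Tr}\bar A$ and first moment $\operatorname{Tr}V$. Consequently $\operatorname{Tr}(\bar A+rV)_-=\int(1+rz)_-\nu(dz)$ for every real $r$.

Apply (7) to $(A(\pm\lambda),\bar A)$ and to the scalars $(1\pm\lambda z,1)$. Comparing the results gives $J(A(\lambda),A(-\lambda))=\int\varphi(\lambda z)\nu(dz)$ for $0\le\lambda\le1$. The case $\lambda=1$ is the first claim. For $\lambda<1$, differentiation gives

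$$\int z\operatorname{artanh}(\lambda z)\,\nu(dz)=\tfrac12\operatorname{Tr}V\big(\log A(\lambda)-\log A(-\lambda)\big). \tag{8}$$

*Step 2: truncation.* We use the resolvent representation of [21]. For positive definite $A,C$, let

$$q_t(A,C)=\langle V,(\mathsf L_A+t\mathsf R_C)^{-1}V\rangle,$$

where $\mathsf L,\mathsf R$ denote left and right multiplication, and the inner product is Hilbert-Schmidt. This quantity decreases when $A$ or $C$ increases. Expanding in eigenbases, and using $\int_0^\infty\frac{dt}{(x+ty)(1+t)}=\frac{\log x-\log y}{x-y}$, we find that (8) equals

$$\lambda\int_0^\infty q_t(A(\lambda),A(-\lambda))\,\frac{dt}{1+t}. \tag{9}$$

Put $\epsilon=e^{-\Lambda}$. We have $A(\pm\lambda)\succeq(1-\lambda)\bar A$ and $V\bar A^{-1}V\preceq\bar A$. Dropping either multiplication operator therefore gives

$$q_t(A(\lambda),A(-\lambda))\le\min\{1,1/t\}\frac{\operatorname{Tr}\bar A}{1-\lambda}.$$

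So the ranges $t<\epsilon$ and $t>1/\epsilon$ together contribute at most $2\epsilon\operatorname{Tr}\bar A/(1-\lambda)$ to (9).

On the remaining range, $A(\lambda)\succeq\lambda A_1$ and $A(-\lambda)\succeq\lambda A_2$ give $\lambda q_t(A(\lambda),A(-\lambda))\le q_t(A_1,A_2)$. Let $(x_i,e_i)$ and $(y_j,f_j)$ be orthonormal eigensystems of $A_1$ and $A_2$, and put $w_{ij}=|\langle e_i,f_j\rangle|^2$. Then

$$q_t(A_1,A_2)=\tfrac14\sum_{i,j}w_{ij}\frac{(x_i-y_j)^2}{x_i+ty_j}.$$

For $x,y>0$ and $\ell=|\log(x/y)|$,

$$\int_\epsilon^{1/\epsilon}\frac{(x-y)^2\,dt}{(x+ty)(1+t)}=(x-y)\log\frac{x+\epsilon y}{\epsilon x+y}\le|x-y|\min\{\ell,\Lambda\}.$$

*Step 3: scalar comparison.* Since $s\mapsto1-e^{-s}$ is increasing and concave,

$$(x^b-y^b)(x^{1-b}-y^{1-b})=\max\{x,y\}(1-e^{-b\ell})(1-e^{-(1-b)\ell})\ge\kappa(b)\,|x-y|\min\{\ell,\Lambda\}.$$

Summing with weights $w_{ij}/4$ shows that the middle range contributes at most $\mathcal E_b(A_1,A_2)/\kappa(b)$ to (9). Adding the two outer ranges proves the lemma. ∎

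### B. Integration Along the Noise Semigroup

Put $\tau=\log(1/\gamma)$.

**Lemma 6.** *Consider the DSBS. Let $b:[0,\tau]\to(0,\frac12]$ be continuously differentiable and nondecreasing, and let $\lambda\in(0,1)$ and $\Lambda>0$. Then*

$$F^*_{\rm h}(R,B)\ge b(\tau)(\log2-R)-b(0)B-\int_0^\tau\Gamma(t)\,dt,$$

*where*

$$\Gamma(t)=\max_{0\le z\le1}\big\{b'(t)\varphi(z)-\kappa(b(t))\,z\operatorname{artanh}(\lambda z)\big\}+\frac{2b(t)e^{-\Lambda}}{1-\lambda}.$$

*Proof.* By Lemma 3, it suffices to bound the value of an $(n,e^{nB},e^{nR})$-strategy. By continuity we may assume that $\sigma$ and all $\rho_{\mathbf y}$ are positive definite, since mixing each with the same fraction of the maximally mixed state preserves the constraints.

Below, $\mathbb E$ averages over uniform $\mathbf x$, and $\mathbf x^i$ is $\mathbf x$ with coordinate $i$ flipped. Let $\rho^t$ solve

$$\partial_t\rho^t_{\mathbf x}=\tfrac12\sum_i(\rho^t_{\mathbf x^i}-\rho^t_{\mathbf x}),\qquad\rho^0=\rho .$$

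This applies binary noise of correlation $e^{-t}$, so $v=\mathbb E\operatorname{Tr}\rho^\tau_{\mathbf x}T_{\mathbf x}$. Write $b=b(t)$ and $p=1/(1-b)$. For a positive definite state $\xi$, define

$$G(t,\xi)=\frac1p\log\mathbb E\operatorname{Tr}\big(\xi^{-b/2}\rho^t_{\mathbf x}\xi^{-b/2}\big)^p,\qquad G(t)=\min_\xi G(t,\xi).$$

The function $G(t,\xi)$ diverges, uniformly in $t$, as $\xi$ approaches a singular state. Thus the minimum exists and is continuous in $t$.

*Endpoints.* At $t=0$, the matrix $S=\sigma^{-b/2}\rho_{\mathbf x}\sigma^{-b/2}$ satisfies $S\preceq e^{nB}\sigma^{1-b}$. As $p-1\le1$, operator monotonicity gives $\operatorname{Tr}S^p\le e^{nB(p-1)}\operatorname{Tr}S\sigma^b\le e^{nB(p-1)}$. Hence

$$G(0)\le n\,b(0)B. \tag{10}$$

At $t=\tau$, the Lieb-Thirring inequality gives $\operatorname{Tr}(\xi^{b/2}T_{\mathbf x}\xi^{b/2})^{1/b}\le\operatorname{Tr}\xi T_{\mathbf x}^{1/b}\le\operatorname{Tr}\xi T_{\mathbf x}$. The last expression has mean at most $2^{-n}e^{nR}$. By Hölder's inequality,

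$$\log v\le G(\tau)-n\,b(\tau)(\log2-R). \tag{11}$$

*The minimizer.* Fix $t$ and a minimizer $\xi$. Put $S_{\mathbf x}=\xi^{-b/2}\rho^t_{\mathbf x}\xi^{-b/2}$ and $\omega_{\mathbf x}=S^p_{\mathbf x}/\mathbb E\operatorname{Tr}S^p_{\mathbf x}$. We claim that $\mathbb E\omega_{\mathbf x}=\xi$. For invertible $K$, polar decomposition and homogeneity show that

$$\tfrac1p\log\mathbb E\operatorname{Tr}(K\rho^t_{\mathbf x}K^\dagger)^p+b\log\operatorname{Tr}(KK^\dagger)^{-1/b}$$

equals $G(t,\xi')$ for the state $\xi'\propto(K^\dagger K)^{-1/b}$. It is therefore minimized at $K=\xi^{-b/2}$. For Hermitian $H$, its derivative along $K=e^{sH}\xi^{-b/2}$ at $s=0$ is $2\operatorname{Tr}H(\mathbb E\omega_{\mathbf x}-\xi)$. This proves the claim.

*The derivative.* Differentiating with $\xi$ fixed, and using $dp/db=p^2$, gives

$$\partial_tG(t,\xi)=b'\,\mathbb E\operatorname{Tr}\omega_{\mathbf x}(\log\omega_{\mathbf x}-\log\xi)+\tfrac12\sum_i\mathbb E\operatorname{Tr}\omega^b_{\mathbf x}\big(\omega^{1-b}_{\mathbf x^i}-\omega^{1-b}_{\mathbf x}\big).$$

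By the symmetry $\mathbf x\leftrightarrow\mathbf x^i$, the second term is $-\sum_i\mathbb E\,\mathcal E_b(\omega_{\mathbf x},\omega_{\mathbf x^i})$. Since $\xi=\mathbb E\omega_{\mathbf x}$, the subadditivity of matrix entropy over independent coordinates [22] states that

$$\mathbb E\operatorname{Tr}\omega_{\mathbf x}(\log\omega_{\mathbf x}-\log\xi)\le\sum_i\mathbb E\,J(\omega_{\mathbf x},\omega_{\mathbf x^i}).$$

Apply Lemma 5 to each pair $(\omega_{\mathbf x},\omega_{\mathbf x^i})$. The integrands are even in $z$, and the measures have average mass one. Hence $\partial_tG(t,\xi)\le n\Gamma(t)$.

The upper right Dini derivative of $G(t)$ is at most $\partial_tG(t,\xi)$. Thus $G(\tau)-G(0)\le n\int_0^\tau\Gamma$. Together with (10) and (11), this proves the lemma. ∎

### C. Main Proof

Fix $\lambda\in[0.9,1)$. The power series of $\varphi$, with $\varphi(1)=\log2$, gives for $z\in[0,1]$

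$$\varphi(z)\le\frac{z^2}2+0.084z^4+0.110z^6\le\frac{z^2}2+\frac{\lambda^2z^4}6+\frac{\lambda^4z^6}{10}\le\frac{z\operatorname{artanh}(\lambda z)}{2\lambda}. \tag{12}$$

Fix $s>0$ and choose

$$\Lambda=\log\frac1B+\log\log\frac1B,\qquad b(t)=\frac1\Lambda\log\Big(1+e^{-2\lambda^2(\tau-t)}(e^s-1)\Big).$$

Then $b'=2\lambda^2(1-e^{-b\Lambda})/\Lambda$. For small $B$ we have $b\le s/\Lambda\le1-\lambda$, and hence $b'\le2\lambda\kappa(b)$. By (12), the maximum in $\Gamma(t)$ is zero. Since $e^{-\Lambda}=o(B)$, it follows that $\int_0^\tau\Gamma=o(B/\Lambda)$.

Lemma 6 now gives

$$\liminf_{B\downarrow0}\frac{\log(1/B)}B\,F^*_{\rm h}(\log2-\theta B,B)\ge\theta s-\log\big(1+\gamma^{2\lambda^2}(e^s-1)\big).$$

Let $\lambda\uparrow1$ and take the supremum over $s>0$. For $\theta\in(\gamma^2,1]$ the supremum is $d(\theta\|\gamma^2)$, which completes the proof.

## IX. Concluding Remarks

The equality of the IB and WAK strong converse exponents does not survive shared entanglement. For sources of full support, it fails exactly where the classical exponent exceeds $F_0$. For the DSBS at low helper rates, the assisted exponent is smaller by a factor of order $\log(1/B)$ in the regime of Theorem 2, and the states of [11] with a threshold test attain its leading term.

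We have not given a single-letter formula for $F^*_{\rm h}$, and our criterion does not cover sources with zeros. The inclusion of codes in [1] also yields the sphere packing bound on the WAK error exponent, and we have not determined whether entanglement can violate that bound. Nor have we determined whether it can enlarge the rate region of a general source. Proposition 2 rules this out for the DSBS.

## Appendix A. Proofs of Propositions and Corollary

### A. Proof of Proposition 1

Let $W(\mathcal S|\mathbf y)$ be the probability that an assisted IB code outputs the list $\mathcal S$. Let $\xi$ be the receiver's initial marginal, and $D_{\mathcal S,l}$ its measurement operators. The receiver's unnormalized state for each $l$ is dominated by $\xi$. Hence $W(\mathcal S|\mathbf y)\le Lr(\mathcal S)$ for the pmf $r(\mathcal S)=\frac1L\sum_l\operatorname{Tr}\xi D_{\mathcal S,l}$.

By the diagonal case of Lemma 1, a classical code with $K$ messages retains at least a fraction $1-e^{-K/L}$ of the success probability. Take $K=L$ for the first claim and $K=n^2L$ for the second.

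### B. Proof of Corollary 1

Since $F_{\rm IB}(B,R)>0$ for $R<R_{\rm h}(B)$, it suffices by Theorem 1 and Proposition 1 to show that $F_0(R,B)=0$ for $R$ near $R_{\rm h}(B)$. The first term of $F_0$ vanishes there because $R_{\rm h}(B)>H(X|Y)$.

Let $U$ attain $R_{\rm h}(B)$. Time sharing between a constant and $Y$ shows that $R_{\rm h}(B)<H(X)$, so $I(X;U)>0$. If $I(Y;U|X)=0$, full support would give $P_{U|Y=y}=P_{U|X=x}$ for all $(x,y)$, making $U$ independent of $X$. Hence $B\ge I(Y;U)>I(X;U)$, that is, $R_{\rm h}(B)+B>H(X)$. So the second term also vanishes near $R_{\rm h}(B)$.

For any $Q$ with $I_Q(Y;U)\le B$, using $(U,X)$ as the auxiliary variable in (1) gives

$$F_{\rm IB}(B,0)\le\mathsf D(Q)+H_Q(X|YU)+I_Q(X;Y|U)=\mathsf D(Q)+H_Q(X|U).$$

As $R_{\rm h}(B)<\log|\mathcal X|$, some $P_{X|U=u_1}$ is not uniform. Let $x_1$ be a most likely symbol under it. Keep $P_{YU}$, and given $U=u_1$ replace $P_{X|Y}$ by $(1-\epsilon)P_{X|Y}+\epsilon\delta_{x_1}$. Then $\mathsf D(Q)=O(\epsilon^2)$, while $H_Q(X|U)$ has a strictly negative derivative at $\epsilon=0$. Thus $F_{\rm IB}(B,0)<R_{\rm h}(B)$, and the third term is negative near $R_{\rm h}(B)$.

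### C. Proof of Proposition 2

If $R\ge R_{\rm h}(B)$, then $F^*_{\rm h}\le F_{\rm IB}=0$. Suppose that $R<R_{\rm h}(B)$. For $B=0$ or $B\ge\log2$ we have $F^*_{\rm h}\ge F_0>0$. Otherwise choose $z_0\in(0,1)$ with $\varphi(z_0)=B$. A binary symmetric test channel gives

$$R<R_{\rm h}(B)\le\log2-\varphi(\gamma z_0). \tag{13}$$

We linearize along $z_t=z_0e^{-t}$, in the spirit of the differential form of Mrs. Gerber's lemma in [23]. Let $\psi(z)=z\operatorname{artanh}z$. The ratio $\psi'/\varphi'$ is increasing, since it equals $1+\sinh(2r)/(2r)$ at $z=\tanh r$. With $c(t)=\psi'(z_t)/\varphi'(z_t)$, the function $c(t)\varphi-\psi$ is therefore maximized on $[0,1)$ at $z_t$.

Put $w(t)=\exp\int_0^tc$, and apply Lemma 6 with $b=\epsilon w$. As $\epsilon\downarrow0$, the lower bound divided by $\epsilon$ tends to

$$w(\tau)(\log2-R)-B-\int_0^\tau w(t)\Big[\max_{0\le z\le1}\{c(t)\varphi(z)-z\operatorname{artanh}(\lambda z)\}+\frac{2e^{-\Lambda}}{1-\lambda}\Big]dt .$$

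Let $\Lambda\to\infty$ and then $\lambda\uparrow1$. The functions being maximized are continuous on a compact interval and decrease with $\lambda$, so their maxima decrease to $c(t)\varphi(z_t)-\psi(z_t)$. Moreover,

$$w(t)\big[c(t)\varphi(z_t)-\psi(z_t)\big]=\frac d{dt}\big[w(t)\varphi(z_t)\big].$$

By monotone convergence, the limit is $w(\tau)[\log2-R-\varphi(\gamma z_0)]$, which is positive by (13). Hence some choice of $\lambda$, $\Lambda$ and $\epsilon$ gives $F^*_{\rm h}(R,B)>0$.

## Appendix B. Proof of (3)

Let $b=(1-\gamma/\sqrt\theta)/(1-\gamma^2)$ and $a=\gamma\sqrt\theta\,b$. Then $a,b\in(0,1)$ and $\frac{1-b}b\cdot\frac a{1-a}=\gamma^2$. The two-function hypercontractivity theorem [24] gives, for all sets $\mathcal S,\mathcal A$,

$$\mathbb P\{X^n\in\mathcal S,\,Y^n\in\mathcal A\}\le\mathbb P\{X^n\in\mathcal S\}^b\,\mathbb P\{Y^n\in\mathcal A\}^{1-a}.$$

Summing over the helper's cells and their lists gives $p_{\rm c}\le L^a(M/2^n)^b$. Therefore

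$$F_{\rm IB}(B,R)\ge(\theta b-a)B=\frac{(\sqrt\theta-\gamma)^2}{1-\gamma^2}B.$$

For the reverse inequality, let $U$ be uniform on $\{\pm1\}$ and $Q(x,y|u)=P_{XY}(x,y)(1+u(c_1x+c_2y))$. Choose $c_1,c_2$ so that $m_X=c_1+\gamma c_2$ and $m_Y=\gamma c_1+c_2$ are positive, with $\varphi(m_X)=\theta B$ and $\varphi(m_Y)=B$. For small $B$ this is a distribution with $H_Q(X|U)=R$ and $I_Q(Y;U)=B$. A second-order expansion gives

$$\mathsf D(Q)=\frac{m_X^2-2\gamma m_Xm_Y+m_Y^2}{2(1-\gamma^2)}-B+o(B)=\frac{(\sqrt\theta-\gamma)^2}{1-\gamma^2}B+o(B).$$

## References

[1] H. Wu and H. Joudeh, "Exponential error bounds for information bottleneck source coding problems," arXiv preprint, Oct. 2025.

[2] A. D. Wyner, "On source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, 1975.

[3] R. Ahlswede and J. Körner, "Source coding with side information and a converse for degraded broadcast channels," *IEEE Trans. Inf. Theory*, 1975.

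[4] D. Takeuchi and S. Watanabe, "Tight exponential strong converse for source coding problem with encoded side information," *IEEE Trans. Inf. Theory*, 2025.

[5] Y. Shkel and S. Verdú, "A single-shot approach to lossy source coding under logarithmic loss," *IEEE Trans. Inf. Theory*, 2018.

[6] Y. Oohama, "Exponential strong converse for one helper source coding problem," *Entropy*, 2019.

[7] J. Briët, H. Buhrman, M. Laurent, T. Piovesan, and G. Scarpa, "Entanglement-assisted zero-error source-channel coding," *IEEE Trans. Inf. Theory*, 2015.

[8] S. Beigi and A. Gohari, "On dimension bounds for auxiliary quantum systems," arXiv:1207.3911.

[9] M.-H. Hsieh and S. Watanabe, "Channel simulation and coded source compression," arXiv:1511.06071.

[10] M. Hayashi and Y. Yang, "Efficient algorithms for quantum information bottleneck," arXiv:2208.10342.

[11] H. Buhrman, O. Regev, G. Scarpa, and R. de Wolf, "Near-optimal and explicit Bell inequality violations," *Theory of Computing*, 2012, arXiv:1012.5043.

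[12] S. Khot and N. Vishnoi, "The unique games conjecture, integrality gap for cut problems and embeddability of negative type metrics into $\ell_1$," in *Proc. FOCS*, 2005.

[13] J. Kempe, O. Regev, and B. Toner, "Unique games with entangled provers are easy," *SIAM J. Comput.*, 2010.

[14] A. Ben-Aroya, O. Regev, and R. de Wolf, "A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs," arXiv:0705.3806.

[15] S. Beigi and C. King, "Hypercontractivity and the logarithmic Sobolev inequality for the completely bounded norm," arXiv:1509.02610.

[16] I. Bardet and C. Rouzé, "Hypercontractivity and logarithmic Sobolev inequality for non-primitive quantum Markov semigroups and estimation of decoherence rates," arXiv:1803.05379.

[17] R. Jain, J. Radhakrishnan, and P. Sen, "Prior entanglement, message compression and privacy in quantum communication," in *Proc. CCC*, 2005.

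[18] A. Oufkir and M. Berta, "Quantum channel coding: Approximation algorithms and strong converse exponents," arXiv preprint, 2024.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[20] P. E. Frenkel, "Integral formula for quantum relative entropy implies data processing inequality," *Quantum*, 2023.

[21] A. Lesniewski and M. B. Ruskai, "Monotone Riemannian metrics and relative entropy on noncommutative probability spaces," *J. Math. Phys.*, 1999.

[22] R. Y. Chen and J. A. Tropp, "Subadditivity of matrix $\varphi$-entropy and concentration of random matrices," *Electron. J. Probab.*, 2014.

[23] Y. Polyanskiy and A. Samorodnitsky, "Improved log-Sobolev inequalities, hypercontractivity and uncertainty principle on the hypercube," arXiv:1606.07491.

[24] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014, Chapters 9–10.
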